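# One Exchange Argument for Relaxed Most Negative Cycle and Most Positive Cut Canceling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shigeno, Iwata, and McCormick gave two scaling algorithms for minimum cost flow. One cancels most negative node-disjoint families of cycles, and the other cancels most positive cuts, in each case w.r.t. a relaxation parameter. They proved that each makes $O(mn)$ cancellations per scaling phase in a network with $n$ nodes and $m$ arcs. Their two proofs are separate, and both track optimal solutions of a dual subproblem across many iterations.

This paper gives one short proof for both algorithms. It uses no dual solutions and examines one cancellation at a time. An exchange inequality shows that each cancellation lowers the dimension of the span of the objects whose value lies beyond a threshold.

In a connected network, a phase cancels at most $(m-n+1)\lfloor n/2\rfloor$ families or $m(n-1)$ cuts, slightly fewer than the original bounds. For integral data, the running times of the two generic algorithms follow.

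**Key words:** minimum cost flow, scaling, cycle canceling, cut canceling, uncrossing

## 1 Introduction

Two of the oldest ways to solve the minimum cost flow problem are to push flow around negative cycles (Klein (1967)) and to raise node potentials across positive cuts (Hassin (1983)). The number of iterations depends on which cycles or cuts are chosen. Shigeno, Iwata, and McCormick (2000), called SIM below, relax the costs or the bounds by a parameter, cancel a best object for the relaxed data, and halve the parameter when nothing is left to cancel. Their main result (Theorems 4.7 and 5.7 of SIM) is that $O(mn)$ cancellations suffice between two halvings.

This paper gives a simpler proof of that result, for the same algorithms and with arbitrary tie-breaking. It includes the explicit constants and the running times stated in those two theorems. We do not revisit the strongly polynomial variants or the faster implementations that SIM go on to develop.

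### 1.1 Where Is the Difficulty?

A cancellation can make other objects more attractive, because it opens arcs in the reverse direction. SIM control this with an optimal dual solution of an assignment problem in the primal case, and with a maximum flow in the dual case. In each case they show that the best value is monotone, that it jumps when a certain arc is reused, and that a reuse must come soon. The two uses of the arc may be many iterations apart. The intervening iterations therefore need a further case analysis (their Lemmas 4.4 and 5.5).

We instead bound the effect of one cancellation on *every* object, including those that are never canceled. This gives a quantity that decreases at each step, so no history has to be followed.

### 1.2 A Survey of Related Arguments

Counting in two levels, with a monotone value that must jump after boundedly many steps, goes back to Edmonds and Karp (1972). Goldberg and Tarjan (1989) use such a count for min mean cycles, and Ervolina and McCormick (1993) for max mean cuts.

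A second idea is to add two augmentations, delete opposite arcs, and decompose what remains. Korte and Vygen (2018, Chapters 8 and 9) analyze shortest augmenting paths and min mean cycles in this way. De Loera, Hemmecke, and Lee (2015), extending work of Bland, use sign-compatible decompositions for steepest descent in linear and integer programs. For cuts, the corresponding tool is submodularity. Fujishige, Murota, and Shioura (2015) extend the monotonicity of Hassin's unrelaxed algorithm to polyhedral L-concave functions.

A third idea is to follow the set of all best directions. Schrijver (2003, Chapter 10) proves the Edmonds–Karp bound by showing that the set of arcs on shortest paths shrinks. Oki and Shioura (2025) use a similar monotonicity of steepest directions for M-convex functions.

The closest work is SIM itself, which is the only proof of these two theorems that we know. Its authors later carried the method over to submodular flows (see Iwata, McCormick, and Shigeno (2003)). SIM also describe a companion manuscript, their reference 1999c, on separable convex objectives over totally unimodular systems. We know that manuscript only through their description.

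### 1.3 Overview of Our Proof

We borrow the second and third ideas. Our contribution is an exchange inequality with an additive gap that holds for both relaxed algorithms (Lemma 3.1). The gap lets us follow all objects *near* the best value, and the dimension of their span counts the cancellations (Lemma 3.2). Table 1 compares the resulting bounds.

| Objects | SIM | This paper | Running time |
|---|---|---|---|
| Families of cycles | $(m-n+2)n/2$ | $(m-n+1)\lfloor n/2\rfloor$ | $O(mn\log(nC)\,\mathrm{AP})$ |
| Cuts | $mn$ | $m(n-1)$ | $O(mn\log(nU)\,\mathrm{MF})$ |

Table 1: Cancellations per phase in a connected network, and total time for integral data. Here $C$ and $U$ are the largest absolute cost and bound. AP and MF are the times to solve an assignment problem and a max flow problem.

Section 2 describes the algorithms, and Section 3 contains the counting argument. Sections 4 and 5 check its hypotheses for cycles and for cuts, with matching numbering. Section 6 compares the two proofs.

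## 2 The Basics of the Two Algorithms

Let $G=(N,A)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, without loops or parallel arcs, and connected when directions are ignored. Each arc $a$ has integral bounds $l_a\le u_a$ and an integral cost $c_a$, and we take $C,U\ge1$. We seek a circulation $x$ with $l\le x\le u$ that minimizes $\sum_a c_ax_a$. We assume that a feasible circulation exists. The per-phase bounds will not use integrality.

To avoid separate forward and backward cases, we give each arc two *darts*: the arc itself and its reverse. Write $\bar e$ for the reverse of a dart $e$, and $\bar X=\{\bar e: e\in X\}$. Extend the data to all darts by

$$c_{\bar e}=-c_e,\qquad x_{\bar e}=-x_e,\qquad l_{\bar e}=-u_e,\qquad u_{\bar e}=-l_e .$$

Both algorithms cancel *objects*, which are sets $Q$ of darts with $Q\cap\bar Q=\emptyset$. The incidence vector $\chi_Q\in\{0,\pm1\}^A$ records which arcs $Q$ uses and in which direction. Each dart has a *price* $w(e)\in\mathbb R\cup\{+\infty\}$, and $w(Q)=\sum_{e\in Q}w(e)$.

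### 2.1 Cycle Canceling

The primal algorithm keeps a feasible circulation $x$ and a parameter $\varepsilon>0$. Its objects are the *families*: objects in which each node has equal in-degree and out-degree, at most one. A family is thus a union of node-disjoint directed cycles, possibly empty. The prices are

$$w(e)=\begin{cases}c_e+\varepsilon&\text{if }x_e<u_e,\\ +\infty&\text{if }x_e=u_e.\end{cases}$$

To *cancel* a family, push flow around each of its cycles until some dart of that cycle has $x_e=u_e$.

A family of minimum price is what SIM call an $\varepsilon$-MNDC. One assignment problem finds it (Barahona and Tardos (1989)). Take copies $i',i''$ of each node, an edge $i'j''$ of cost $w(e)$ for each dart $e=i\to j$ of finite price, and edges $i'i''$ of cost zero. A perfect matching represents a family, possibly together with cycles $\{e,\bar e\}$. Such a cycle costs $2\varepsilon>0$, so it never occurs in an optimal matching.

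### 2.2 Cut Canceling

The dual algorithm keeps node potentials $\pi$ and a parameter $\delta>0$. A dart $e=i\to j$ has reduced cost $c^\pi_e=\pi_i+c_e-\pi_j$. The objects are the *cuts* $\partial S$ for $S\subseteq N$, where $\partial S$ is the set of darts leaving $S$. The prices are

$$w(e)=\delta-l^\pi_e,\qquad\text{where}\quad l^\pi_e=\begin{cases}u_e&\text{if }c^\pi_e<0,\\ l_e&\text{if }c^\pi_e\ge0.\end{cases}$$

Then $-w(\partial S)$ is SIM's relaxed cut value $V^{\pi,\delta}(S)$, so a cut of minimum price is what they call a $\delta$-MPC. To *cancel* $\partial T$, raise $\pi$ on $T$ by

$$\beta=\min\{-c^\pi_e:\ e\in\partial T,\ c^\pi_e<0,\ u_e-l_e\ge\delta\}.$$

This is SIM's step rule (14). They write the last condition as $x_e\ge l_e$, for an auxiliary flow that equals $u_e-\delta$ on these darts.

The step $\beta$ is finite when $w(\partial T)<0$. Otherwise every $e\in\partial T$ would have $w(e)\ge-l_e$. This gives $\sum_{e\in\partial T}l_e>0$, which contradicts feasibility.

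One max flow finds a cut of minimum price. Put $y_a=l^\pi_a$ and $y_{\bar a}=-y_a$ for $a\in A$, so that $y_e\ge l^\pi_e$ for all darts. Give dart $e$ the capacity $w(e)+y_e>0$, and let $p_i=\sum_{e\in\partial\{i\}}y_e$. Add an arc $s\to i$ of capacity $p_i$ if $p_i>0$, and an arc $i\to t$ of capacity $-p_i$ if $p_i<0$. The $s$–$t$ cut $\{s\}\cup S$ then has capacity $w(\partial S)+\sum_i\max(p_i,0)$.

### 2.3 Scaling

The two algorithms share the following loop. In the primal case $(\eta,\eta_0,K)=(\varepsilon,C,n)$, and we start from any feasible $x$. In the dual case $(\eta,\eta_0,K)=(\delta,U,m)$, and we start from $\pi=0$. In both cases an object has at most $K$ darts.

> **Relaxed Canceling Algorithm:**
>
> Set $\eta:=\eta_0$.
>
> While $\eta\ge1/K$, run the following *phase*:
> 1. Set $\eta:=\eta/2$.
> 2. While some object has negative price, cancel an object of minimum price.

There are $O(\log(K\eta_0))$ phases. The next lemma records the routine facts about how they start and end.

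**Lemma 2.1** *Just after Step 1, every object $R$ has $w(R)\ge-\eta|R|$. When the algorithm stops, its $x$ or $\pi$ is optimal.*

**Proof:** No object has negative price just before Step 1. In the first phase this is because no dart has negative price, and in later phases it follows from Step 2. Step 1 lowers each finite dart price by the new value of $\eta$, which proves the first claim.

At the end $\eta<1/K$. Setting $\eta=0$ therefore leaves every object with price greater than $-1$, and so at least $0$ by integrality.

In the primal case this says that there is no negative residual cycle, which is equivalent to optimality (Busacker and Saaty (1965)). In the dual case it says that $\sum_{e\in\partial S}l^\pi_e\le0$ for all $S$. By Hoffman's (1960) theorem, this is exactly the condition for a circulation with $x_e\ge l^\pi_e$ on all darts to exist. Such an $x$ is feasible and satisfies complementary slackness with $\pi$. ∎

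## 3 Counting Cancellations

Let $\mathcal D$ be a collection of objects whose incidence vectors span a space of dimension at most $d$. In this section "object" means a member of $\mathcal D$. We make one assumption about the objects and one about the cancellations.

First, $\mathcal D$ can be *uncrossed*. This means that for all $Q,R\in\mathcal D$, with $X=Q\cap\bar R$, the darts of $Q\setminus X$ and $R\setminus\bar X$, counted with multiplicity, can be split into two objects $Q_1$ and $Q_2$.

Second, cancellations have a fixed *gap* $\gamma>0$. This means that each one takes an object $Q$ of minimum price, with $w(Q)<0$, and produces prices $w'$ such that

$$w'(e)\ge w(e)\quad\text{for all } e\notin\bar Q, \tag{1}$$

$$w'(\bar e)\ge\gamma-w(e)\quad\text{for all } e\in Q, \tag{2}$$

$$w'(b)\ge w(b)+\gamma\quad\text{for some } b\in Q. \tag{3}$$

Fix such a dart $b$. Say that the cancellation *touches* an object if that object contains $b$ or a dart of $\bar Q$. The key lemma says that an object can become cheaper only if it ends up a full gap above the old minimum.

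**Lemma 3.1** *An untouched object $R$ has $w'(R)\ge w(R)$. A touched object $R$ has $w'(R)\ge w(Q)+\gamma$.*

**Proof:** Let $X=Q\cap\bar R$. If $X=\emptyset$, then (1) gives $w'(R)\ge w(R)$. If in addition $b\in R$, then (3) improves this to $w'(R)\ge w(R)+\gamma\ge w(Q)+\gamma$.

If $X\neq\emptyset$, uncross $Q$ and $R$ into $Q_1$ and $Q_2$. Apply (1) on $R\setminus\bar X$ and (2) on $\bar X$, and then use the minimality of $w(Q)$ twice:

$$\begin{aligned}w'(R)&\ge w(R\setminus\bar X)-w(X)+\gamma\\&=w(Q_1)+w(Q_2)-w(Q)+\gamma\\&\ge w(Q_2)+\gamma\ \ge\ w(Q)+\gamma .\end{aligned}\tag{4}$$

The subtracted terms are finite because $w(Q)<0$. ∎

We now turn this into a count.

**Lemma 3.2** *Suppose that each cancellation in a sequence leaves all the objects it touches with price at least $\lambda$. Then at most $d$ of these cancellations are of an object with price less than $\lambda$.*

**Proof:** Call an object *cheap* if its price is less than $\lambda$, and let $L$ be the span of the incidence vectors of the cheap objects. An object that is cheap after a cancellation was untouched, so by Lemma 3.1 it was cheap before. Hence $L$ never grows.

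An untouched object contains neither $b$ nor $\bar b$. So after the cancellation every vector of $L$ vanishes on the arc of $b$, whereas $\chi_Q$ does not. Thus $\dim L$ drops whenever $Q$ is cheap. ∎

**Corollary 3.3** *If every object has price at least $-k\gamma$, for an integer $k\ge0$, then at most $kd$ further cancellations occur.*

**Proof:** Suppose that all objects have price at least $\theta$. By Lemma 3.1 this stays true, and Lemma 3.2 applies with $\lambda=\theta+\gamma$. So after at most $d$ cancellations, all objects have price at least $\theta+\gamma$. Use this for $\theta=-k\gamma,\dots,-\gamma$. ∎

## 4 Primal Most Negative Cycle Canceling

Families are uncrossed by the simplest case of König's (1916) edge coloring theorem.

**Lemma 4.1** *The families can be uncrossed, and primal cancellations have gap $2\varepsilon$.*

**Proof:** Take two families together and delete their opposite pairs. Each node then has equal in-degree and out-degree, at most two. Add dummy loops to make all these degrees exactly two, and regard each dart or loop $i\to j$ as an edge $i'j''$.

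The resulting bipartite multigraph is a disjoint union of even cycles, so it splits into two perfect matchings. Dropping the dummy loops leaves two families, since no opposite pair survived the deletion.

For the gap, note that $w(e)$ is nondecreasing in $x_e$, and that $x_e$ falls only on $\bar Q$. This gives (1). For $e\in Q$ we have $w'(\bar e)\ge-c_e+\varepsilon=2\varepsilon-w(e)$, which is (2). For (3), take $b$ to be a saturated dart, so that $w'(b)=+\infty$. ∎

**Theorem 4.2** *Under the assumptions of Section 2, a primal phase cancels at most $(m-n+1)\lfloor n/2\rfloor$ families. The primal algorithm finds an optimal circulation in $O(mn\log(nC)\,\mathrm{AP})$ time.*

**Proof:** Incidence vectors of families are circulations, so we can take $d=m-n+1$. By Lemma 2.1, the phase starts with every family priced at least $-n\varepsilon$. Corollary 3.3 with $\gamma=2\varepsilon$ gives at most $d\lceil n/2\rceil$ cancellations. This is the claimed bound for even $n$, and it is $O(mn)$ for all $n$.

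Each cancellation takes one assignment problem, and there are $O(\log(nC))$ phases. The initial circulation takes one max flow, which costs $O(nm^2)$ time and is within the bound. Optimality follows from Lemma 2.1.

It remains only to get the exact constant for odd $n$. Families with fewer than $n$ darts start the phase with price at least $-(n-1)\varepsilon$. By Lemma 3.1 they stay so, since $w(Q)\ge-n\varepsilon$ throughout.

In (4) we have $|Q_1|+|Q_2|\le2n-2$, so we may label the two families so that $|Q_2|<n$. Then (4) gives $w'(R)\ge-(n-3)\varepsilon$. Any other touched family contains $b$ and has infinite price. By Lemma 3.2, every family has price at least $-(n-3)\varepsilon$ after at most $d$ cancellations. Corollary 3.3 allows $d(n-3)/2$ more, for a total of $d(n-1)/2$. ∎

## 5 Dual Most Positive Cut Canceling

Cuts are uncrossed by the identity behind the submodularity of cut functions.

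**Lemma 5.1** *The cuts can be uncrossed, and dual cancellations have gap $\delta$.*

**Proof:** The opposite pairs of $\partial S$ and $\partial T$ are the darts between $S\setminus T$ and $T\setminus S$. The remaining darts, with multiplicity, are those of $\partial(S\cap T)$ and $\partial(S\cup T)$.

Now let $Q=\partial T$ be canceled, changing $\pi$ to $\pi'$. The price $w(e)$ is nondecreasing in $c^\pi_e$, and $c^\pi_e$ falls only on $\bar Q$. This gives (1). A dart $b$ attaining $\beta$ has its reduced cost rise to zero. Its price therefore rises by $u_b-l_b\ge\delta$, which is (3).

For (2), let $e\in Q$. Then $w'(\bar e)$ equals $\delta+u_e$ if $c^{\pi'}_e\le0$, and $\delta+l_e$ otherwise. Hence $w(e)+w'(\bar e)\ge2\delta$ unless $c^\pi_e<0<c^{\pi'}_e$. In that case the choice of $\beta$ forces $u_e-l_e<\delta$, and so

$$w(e)+w'(\bar e)=2\delta-(u_e-l_e)>\delta .\qquad∎$$

**Theorem 5.2** *Under the assumptions of Section 2, a dual phase cancels at most $m(n-1)$ cuts. The dual algorithm finds optimal potentials in $O(mn\log(nU)\,\mathrm{MF})$ time.*

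**Proof:** We have $\chi_{\partial S}=\sum_{i\in S}\chi_{\partial\{i\}}$, and the $n$ vectors $\chi_{\partial\{i\}}$ sum to zero. So we can take $d=n-1$. By Lemma 2.1, the phase starts with every cut priced at least $-m\delta$. Corollary 3.3 with $\gamma=\delta$ gives at most $m(n-1)$ cancellations.

Each cancellation takes one max flow, and there are $O(\log(mU))=O(\log(nU))$ phases. Optimality follows from Lemma 2.1. ∎

## 6 Comparisons and Future Directions

Lemma 3.1 does the work of SIM's Lemmas 4.3, 4.4, 5.3, and 5.4. Lemma 3.2 replaces their Lemmas 4.5 and 5.5, with a dimension count in place of the graph arguments. Their starting bounds, Lemmas 4.6 and 5.6, reduce to the observation that halving the parameter changes each price by a known amount. The assignment and max flow problems now serve only to find the next object, and they play no part in the count.

The common proof also explains the threshold $\delta$ in the dual step rule. With a threshold $\tau$ in its place, the computations in Lemma 5.1 would give a gap of $\tau$ in (3) and of $2\delta-\tau$ in (2). The choice $\tau=\delta$ balances the two.

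Dual solutions remain useful for computation, since SIM's faster implementations use them to cancel many objects at once. We leave open whether Section 3 can simplify the analysis of those implementations, or of the extensions to submodular flow, where a cancellation can change darts outside the canceled object.
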